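# A Short Proof of the Optimality of the Linear Detector under a Relative Entropy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Suppose that two sources $G_0$ and $G_1$ are to be told apart by the log-likelihood of the data under a third model $P$. Vinestock and Kipnis showed that, subject to $D(G_0\|P)\le\epsilon$, the separation $D(G_1\|P)-D(G_0\|P)$ is largest when $P$ is a linear extrapolation of $G_0$ away from $G_1$. Their proof combines Lagrange multipliers, a perturbation lemma, and a separate evaluation of the optimum. We replace all three by one identity, which writes the shortfall of any feasible model as a sum of two nonnegative terms. The form of the maximizer, its uniqueness, the tightness of the constraint, and the optimal value can all be read from this identity. The only other ingredients are the intermediate value theorem and the nonnegativity of relative entropy. We also determine exactly when the theorem extends to a countable alphabet.*

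## I. Introduction

### A. Problem Setup

Fix distinct distributions $G_0$ and $G_1$ on a finite alphabet $\mathcal X$, with $G_1\ll G_0$. A *detector* is a third distribution $P$ whose logarithmic loss $\log 1/P(X)$ is used to decide between $X\sim G_0$ and $X\sim G_1$. Following Vinestock and Kipnis [1], we maximize

$$\Delta(P):=D(G_1\|P)-D(G_0\|P) \tag{1}$$

over the ball

$$\mathcal P_\epsilon:=\{P: D(G_0\|P)\le\epsilon\},\qquad 0<\epsilon<\infty. \tag{2}$$

Here $D$ denotes relative entropy, and logarithms are natural.

### B. Motivation: Choosing a Detector Model

Machine-generated text is often identified by its perplexity under an accessible language model, which need not be the model that wrote it [2], [3]. The mean logarithmic losses under the two sources differ by $\Delta(P)$ plus a term that does not involve $P$. Under location-scale assumptions on the loss, maximizing $\Delta$ also maximizes the power of the test [1, Thm. 1].

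The main theorem of [1], Theorem 2 there, solves (1)–(2). Its proof, the only earlier one we know of, has three parts. It solves the stationarity equations of a Lagrangian with two multipliers. It then shows that the constraint binds, by perturbing a hypothetical interior maximizer [1, Lemma 5.1]. Finally, it evaluates $\Delta$ at the solution. Since $\Delta$ is in general neither concave nor convex, stationarity alone does not certify a global maximum.

### C. Contributions

We prove the theorem by comparing the candidate optimum directly with every feasible detector. The comparison is a three-line calculation. It uses no derivatives, multipliers, compactness argument, or auxiliary lemma, and it gives the exact shortfall of each detector.

As a supplement, we solve the problem on countable alphabets. There the linear detector is optimal up to an explicit critical radius, and beyond that radius no maximizer of finite value exists.

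### D. Related Identities

Proving optimality by exhibiting the gap as a relative entropy is a classical device. It appears in the maximum entropy theorem [4, Ch. 12] and in Csiszár's Pythagorean identity [5], and Dymetman [6] develops it systematically for exponential families. Djolonga et al. [7] use a similar argument to make the divergences from two sources small simultaneously. For relative entropy with $P$ in the second argument, their problem is solved by mixtures lying between the sources.

Our identity is a rearranged instance of Topsøe's compensation identity [8]: for a mixture $\bar Q=\sum_i w_iQ_i$,

$$\sum_i w_iD(Q_i\|P)=\sum_i w_iD(Q_i\|\bar Q)+D(\bar Q\|P).$$

The observation that makes it relevant is that $G_0$ *is a mixture of $G_1$ and the optimal detector*. The special case $P=G_0$ of our calculation is the one used in [1] to evaluate the optimum. What we add is that the same calculation, with $P$ left free, proves the whole theorem. None of these earlier results is assumed in our proofs.

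### E. Paper Structure

Section II states the results and Section III concludes. Complete proofs are in the Appendix.

## II. Optimal Detector

For $\gamma\ge0$, put

$$P_\gamma:=G_0-\gamma\,(G_1-G_0). \tag{3}$$

### A. Optimal Detector on a Finite Alphabet

**Theorem 1.** *Let $\mathcal X$ be finite, $G_1\ll G_0$, $G_1\ne G_0$, and $\epsilon>0$. There is exactly one $\gamma>0$ for which $P_\gamma$ is a probability distribution satisfying*

$$D(G_0\|P_\gamma)=\epsilon. \tag{4}$$

*The detector $P^*=P_\gamma$ is the unique maximizer of $\Delta$ over $\mathcal P_\epsilon$, and*

$$\Delta(P^*)=D(G_1\|G_0)+\frac1\gamma\big(D(P^*\|G_0)+\epsilon\big). \tag{5}$$

*Moreover, every $P\in\mathcal P_\epsilon$ satisfies*

$$\gamma\,\big[\Delta(P^*)-\Delta(P)\big]=D(P^*\|P)+\big[\epsilon-D(G_0\|P)\big]. \tag{6}$$

**Remark 1.** *Equations (3)–(5) are the conclusions (9)–(11) of [1, Thm. 2]. The hypothesis $G_1\neq G_0$ is implicit in that statement and explicit in its supporting lemma. It is necessary, since otherwise $P_\gamma=G_0$ and (4) fails. Neither source needs full support, and competing detectors may place mass outside the support of $G_0$.*

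Identity (6) says that a detector loses separation in two ways: by diverging from $P^*$, and by leaving part of the radius unused. In particular, a feasible $P$ within $\eta$ of the optimal value has $D(P^*\|P)\le\gamma\eta$.

### B. Optimal Detector on a Countable Alphabet

A finite alphabet is assumed in the setup of [1] and in the proof of its Theorem 2, so Theorem 1 recovers that result in full. The next result describes what happens without this assumption.

Let $S$ be the support of $G_0$, and define

$$r(x):=\frac{G_1(x)}{G_0(x)}-1\quad(x\in S),\qquad R:=\sup_{x\in S}r(x)\in(0,\infty].$$

For $\gamma\geq 0$, the vector $P_\gamma$ is a distribution exactly when $\gamma\le\bar\gamma:=1/R$, with the convention $1/\infty=0$. We call

$$\bar\epsilon:=D(G_0\|P_{\bar\gamma})\in[0,\infty]$$

the *critical radius*. It is infinite when $\mathcal X$ is finite, and zero when the likelihood ratio is unbounded.

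**Theorem 2.** *Let $\mathcal X$ be countable, $0<D(G_1\|G_0)<\infty$, and $\epsilon>0$.*

*(i) If $\epsilon\le\bar\epsilon$, all conclusions of Theorem 1 hold.*

*(ii) If $\epsilon>\bar\epsilon$, then*

$$\sup_{P\in\mathcal P_\epsilon}\Delta(P)=\Delta(P_{\bar\gamma})+R\,(\epsilon-\bar\epsilon). \tag{7}$$

*This supremum is infinite if $R=\infty$, and is finite but not attained if $R<\infty$.*

Thus every maximizer of finite value obeys (3)–(5), even on a countable alphabet.

**Remark 2.** *Both possibilities in (ii) occur with $G_0(k)=2^{-k}$, $k\ge1$. If $G_1(k)=\frac32(2^{-k}-4^{-k})$, then $R=1/2$, $P_{\bar\gamma}(k)=3\cdot4^{-k}$, and $\bar\epsilon=\log(4/3)$. If $G_1(k)=k2^{-k-1}$, then $R=\infty$, although the chi-squared divergence $\sum_k G_0(k)r(k)^2$ equals $1/2$. The second example shows that the small-$\epsilon$ expansion in [1, Thm. 3], stated for countable alphabets with finite chi-squared divergence, also requires a bounded likelihood ratio.*

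## III. Conclusions

The optimal detector is linear because, when $G_0$ is a mixture of $G_1$ and a distribution $P^*$ on the boundary of the ball, the gap $\Delta(P^*)-\Delta(P)$ is proportional to a relative entropy plus the slack in the constraint. This fact gives the theorem of Vinestock and Kipnis in full. On a countable alphabet, the same conclusion holds precisely when the ray (3) reaches radius $\epsilon$ before it leaves the simplex.

## References

[1] A. Vinestock and A. Kipnis, "Optimal log-likelihood tests for distinguishing generative models under relative entropy constraints," 2026, version including proofs.

[2] S. Gehrmann, H. Strobelt, and A. M. Rush, "GLTR: Statistical detection and visualization of generated text," *arXiv:1906.04043*, 2019.

[3] I. Kashtan and A. Kipnis, "An information-theoretic approach for detecting edits in AI-generated text," *Harvard Data Science Review*, Special Issue 5, 2024.

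[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, no. 1, pp. 146–158, 1975.

[6] M. Dymetman, "Exponential families from a single KL identity," *arXiv:2604.28036*, 2026.

[7] J. Djolonga, M. Lucic, M. Cuturi, O. Bachem, O. Bousquet, and S. Gelly, "Precision-recall curves using information divergence frontiers," in *Proc. AISTATS*, 2020, arXiv:1905.10768.

[8] F. Topsøe, "Basic concepts, identities and inequalities – the toolkit of information theory," *Entropy*, vol. 3, no. 3, pp. 162–190, 2001.

## Appendix

All sums run over the support $S$ of $G_0$. Both $G_1$ and $P_\gamma$ vanish off $S$, and every $P\in\mathcal P_\epsilon$ is positive on $S$. We use Gibbs' inequality [4, Thm. 2.6.3], an immediate consequence of $\log u\le u-1$: for distributions $Q$ and $P$, we have $D(Q\|P)\ge0$, with equality if and only if $P=Q$.

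### Proof of Theorem 1

The vector $P_\gamma$ has total mass one. Since $G_1(x)>G_0(x)$ for some $x\in S$, there is a first value $\bar\gamma>0$ at which one of its coordinates in $S$ reaches zero. On $[0,\bar\gamma)$, the function $\gamma\mapsto D(G_0\|P_\gamma)$ is continuous, starts at $0$, and tends to $\infty$. Hence (4) has a solution.

Take any $\gamma>0$ for which $Q:=P_\gamma$ is a distribution satisfying (4). Because $\gamma(G_0-G_1)=Q-G_0$, every $P\in\mathcal P_\epsilon$ satisfies

$$
\begin{aligned}
\gamma\,\big[\Delta(Q)-\Delta(P)\big]
&=\gamma\sum_x\big(G_0(x)-G_1(x)\big)\log\frac{Q(x)}{P(x)}\\
&=\sum_x\big(Q(x)-G_0(x)\big)\log\frac{Q(x)}{P(x)}\\
&=D(Q\|P)+\big[D(G_0\|Q)-D(G_0\|P)\big].
\end{aligned}
\tag{8}
$$

By (4), this is (6). Both terms on the right are nonnegative, and the first is positive unless $P=Q$. So $Q$ is the unique maximizer. As $\gamma\mapsto P_\gamma$ is injective, $\gamma$ is unique too. Setting $P=G_0$ in (6) gives (5). $\square$

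### Proof of Theorem 2

We first check that (8) remains valid for $P\in\mathcal P_\epsilon$ and $Q=P_\gamma$ whenever $R<\infty$, $0<\gamma\le\bar\gamma$, and $D(G_0\|Q)<\infty$. The series defining a finite relative entropy converges absolutely, so $\log(G_0/P)$ and $\log(G_0/Q)$ are $G_0$-integrable. They are also integrable under $G_1\le(1+R)G_0$ and under $Q\le(1+\gamma)G_0$. Together with $D(G_1\|G_0)<\infty$, this shows that $\Delta(P)$ and $\Delta(Q)$ are finite and that every series in (8) converges absolutely.

*Part (i).* Here $\bar\epsilon>0$, so $R<\infty$. Since $-1\le r\le R$, bounded convergence shows that

$$f(\gamma):=D(G_0\|P_\gamma)=-\sum_xG_0(x)\log\big(1-\gamma r(x)\big)$$

is continuous on $[0,\bar\gamma)$. As $\gamma\uparrow\bar\gamma$, it tends to $f(\bar\gamma)=\bar\epsilon$, by monotone convergence on $\{r>0\}$ and bounded convergence on $\{r\le0\}$. Since $f(0)=0$, equation (4) has a solution in $(0,\bar\gamma]$. The rest of the proof of Theorem 1 applies unchanged.

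*Part (ii).* Let $Q:=P_{\bar\gamma}$. The value $\Delta(Q)$ is finite, by the first paragraph if $R<\infty$ and because $Q=G_0$ otherwise. For $x\in S$, put $t:=(\epsilon-\bar\epsilon)/G_0(x)$ and

$$P^{(x)}(y):=\frac1Z\,Q(y)\,e^{-t\mathbf 1\{y=x\}},$$

where $Z\in(0,1]$ is the normalizing constant. Then

$$D(G_i\|P^{(x)})=D(G_i\|Q)+t\,G_i(x)+\log Z,\qquad i=0,1.$$

It follows that $D(G_0\|P^{(x)})=\epsilon+\log Z\le\epsilon$ and

$$\Delta(P^{(x)})=\Delta(Q)+r(x)\,(\epsilon-\bar\epsilon).$$

Taking the supremum over $x$ proves "$\ge$" in (7), which settles the case $R=\infty$.

If $R<\infty$, apply (8) with $\gamma=1/R$. For every $P\in\mathcal P_\epsilon$ it gives

$$\Delta(Q)+R\,(\epsilon-\bar\epsilon)-\Delta(P)=R\,D(Q\|P)+R\,\big[\epsilon-D(G_0\|P)\big].$$

Both terms on the right are nonnegative. If the first vanishes, then $P=Q$ and the second equals $R(\epsilon-\bar\epsilon)>0$. This proves "$\le$" in (7) and shows that the supremum is not attained. $\square$
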